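# A Short Elementary Proof of Distributed PAC Learning from Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao et al. showed that $K$ clients can agnostically learn a finite class $\mathcal C$ of quantum measurements, split into $m$ compatible subclasses, from $\frac{8m}{K\epsilon^2}\log\frac{2|\mathcal C|}{\delta}$ samples per client. With $\lceil m/K\rceil$ in place of $m/K$, they need only $O(|\mathcal C|+K)$ words of communication. We derive both sample bounds, for the same algorithms and with the same constants, from one displayed calculation. It uses no quantum or classical concentration theorem and no uniform convergence. The analysis it needs is $1+u\le e^u\le 1+u+u^2$ for $|u|\le1$. We also prove the $\Omega(|\mathcal C|+K)$ communication lower bound in an explicit model, and remove the ceiling while keeping the same order of communication.

**Keywords:** Distributed Learning · Quantum Data · PAC Learning · Elementary Proofs.

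## 1 Introduction

A quantum sample is disturbed when it is measured, so a learner cannot simply test every candidate predictor on it. Heidari, Padakandla and Szpankowski [3] addressed this difficulty in their quantum PAC (QPAC) framework. They split the concept class into $m$ compatible subclasses, measure each subclass jointly on its own samples, and return a predictor of least empirical risk. This procedure is called quantum empirical risk minimization (QERM). Tao et al. [9] distributed it over $K$ clients in two ways: `DQERM-AVG` averages local risks, and `DQERM-RR` saves communication by giving each subclass to a single client.

The existing analyses [3, 9] proceed through uniform convergence. They import a quantum Chernoff–Hoeffding inequality from Ahlswede and Winter [1], bound each empirical risk on both sides, make these bounds simultaneous, and convert them into a bound on excess risk. In [9], each algorithm has its own estimation lemma. Since measurement outcomes are classical, one can substitute Hoeffding's inequality [4] and obtain the textbook argument [8, Ch. 4]. This keeps all the steps and still leaves the main estimate to a cited theorem. We therefore ask:

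> ***Q1.*** *Can both sample bounds be proved at once, from first principles, without estimating any individual risk?*

A second issue concerns the factor $\lceil m/K\rceil$ in the bound for `DQERM-RR`, which stops decreasing at $K=m$.

> ***Q2.*** *Does the same proof give the factor $m/K$ with $O(|\mathcal C|+K)$ communication for every $K$?*

Both answers are positive.

- For **Q1**, we bound the probability that a bad predictor scores at least as well as a best one. The two may be incompatible, so they need not be observable on a common sample. We instead pair the $t$-th samples of their subclasses. It then no longer matters whether the subclasses coincide or which clients hold the samples. One calculation (Theorem 1) covers both algorithms, including the rounding of batch sizes.
- For **Q2**, we apply Theorem 1 to a third allocation of the samples (Theorem 5).

**Table 1.** Ingredients of the sample complexity proofs. All use the joint measurement of [3] and a sum over predictors.

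| Proof | Imported inequality | Two-sided estimate of every risk? | Conversion to excess risk? |
|---|---|---|---|
| Heidari et al. [3], Tao et al. [9] | quantum Chernoff–Hoeffding [1] | needed | needed |
| Textbook argument [8], applied to outcomes | Hoeffding [4] | needed | needed |
| Theorem 1 | none | not needed | not needed |

The tools are classical. The exponential moment method goes back to Bernstein and Chernoff [2]. Applying it to the loss difference between a bad candidate and a best one, on a common classical sample, appears in Kleywegt, Shapiro and Homem-de-Mello [5] and in Mehta and Williamson [7, Theorem 1]. Our contribution is to observe that pairing carries this comparison over to incompatible measurements at different clients, and that a quadratic bound on the exponential already gives the constants of [9]. The allocation used for Q2 is McNaughton's wrap-around rule from scheduling [6].

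Our account of [9] is based on its main text, as its supplement was not available to us. Complete proofs are in the appendix below, and none relies on a cited result.

## 2 Problem Formulation

**System Model.** A coordinator knows $\mathcal C$ and exchanges classical messages with $K$ clients. We use the accounting of [9]: a number costs one word, a broadcast is charged once, and the joint measurement of a subclass $C_r$ costs $O(|C_r|)$ words to transmit. In communication bounds, the Hilbert space dimension and the number of labels are constants.

**Quantum Data Model.** A feature $x\in\mathcal X$ is represented by a density operator $\rho_x$ on a space of dimension $d$. Labels belong to a finite set $\mathcal Y$. A sample is $\rho_x\otimes|y\rangle\langle y|$, where $(x,y)$ is drawn from an unknown distribution $\mathcal D$. Its average state is denoted by $\rho_{XY}$.

**Distributed Learning Setup.** Every client has $n\ge1$ samples, and all $Kn$ samples are independent. The class $\mathcal C$ is a finite set of POVMs $\mathcal M_j=\{M^j_{\hat y}:\hat y\in\mathcal Y\}$, which we identify with their indices. For a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, the risk of a predictor is
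$$L_{\mathcal D}(\mathcal M_j)=\sum_{x,y,\hat y}\mathcal D(x,y)\,\ell(y,\hat y)\operatorname{tr}(M^j_{\hat y}\rho_x).$$

**QPAC Learning Goal.** Fix $\epsilon,\delta\in(0,1)$. Call $j$ *bad* if $L_{\mathcal D}(\mathcal M_j)>\min_iL_{\mathcal D}(\mathcal M_i)+\epsilon$.

**Definition 1 (Distributed QPAC Learning).** *An algorithm $(\epsilon,\delta)$-learns $\mathcal C$ if it outputs a member of $\mathcal C$ that, for every $\mathcal D$, is bad with probability at most $\delta$.*

Logarithms are natural, and we abbreviate
$$B=\frac{8}{\epsilon^2}\log\frac{2|\mathcal C|}{\delta}.$$

## 3 Balanced QERM and the `DQERM-AVG` Algorithm

**Design of Balanced QERM.** We first recall the measurements introduced in [3].

**Definition 2 (Compatibility Partition).** *A partition $\mathcal C=C_1\uplus\dots\uplus C_m$ of a class of sharp (projective) measurements is a compatibility partition if, within each $C_r$, all measurement operators commute.*

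Fix any such partition, for example one with $m$ minimal. For $z$ in the finite image of $\ell$, and for a vector $\mathbf z=(z_j)_{j\in C_r}$ of such values, put
$$L^j_z=\sum_{y,\hat y:\ \ell(y,\hat y)=z}M^j_{\hat y}\otimes|y\rangle\langle y|,\qquad L^{C_r}_{\mathbf z}=\prod_{j\in C_r}L^j_{z_j}.\tag{1}$$
The family $\mathcal L^{C_r}=\{L^{C_r}_{\mathbf z}\}$ is the *joint measurement* of $C_r$. Each of the three algorithms below is an instance of the following procedure.

**Definition 3 ($N$-Balanced QERM).** *Assign in advance disjoint lists of $N$ samples to the $m$ subclasses. Measure each sample in the list of $C_r$ with $\mathcal L^{C_r}$. For $j\in C_r$, let $Z_{j,t}$ be coordinate $j$ of the $t$-th outcome. Return any index $\hat\jmath$ that minimizes the score $S_j=\sum_{t=1}^NZ_{j,t}$ over $\mathcal C$.*

**Sample Complexity of Balanced QERM.** The next statement contains the entire statistical argument.

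**Theorem 1.** *$N$-balanced QERM returns a bad predictor with probability at most $|\mathcal C|e^{-N\epsilon^2/4}$. In particular, it $(\epsilon,\delta)$-learns $\mathcal C$ whenever $N\ge\lfloor B\rfloor$.*

**Design of `DQERM-AVG`.** Let $N=\lfloor Kn/m\rfloor$. Number the samples client by client, and deal the first $mN$ of them cyclically to the subclasses. The coordinator broadcasts the joint measurements. Each client uploads its contribution to every score, and the coordinator adds the contributions and minimizes.

When $m$ divides $n$, each client gives $n/m$ samples to each subclass, and $S_j/N$ is the average of the local empirical risks. This is Algorithm 1 of [9], which is written for that case. The cyclic rule supplies the rounding for all other $n$.

**Sample Complexity and Communication Overhead of `DQERM-AVG`.** Substituting this $N$ into Theorem 1 recovers Theorems 1 and 2 of [9].

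**Theorem 2.** *`DQERM-AVG` $(\epsilon,\delta)$-learns $\mathcal C$ whenever $n\ge\frac{8m}{K\epsilon^2}\log\frac{2|\mathcal C|}{\delta}$. It uses $O(|\mathcal C|)$ downlink words and $O(|\mathcal C|K)$ uplink words.*

## 4 Communication-Optimal Distributed QPAC via Balanced QERM

**Communication Lower Bound.** Theorem 3 of [9] concerns partition-based algorithms that achieve a $1/K$ sample reduction. Its main text leaves these terms informal, so we state the reading that we prove. Clients speak only when called on by the coordinator, each reply costs at least one word, and cost is measured in the worst case.

**Definition 4 (Partition-Based Algorithm).** *An algorithm is partition-based if it accesses samples only by measuring each at most once with some $\mathcal L^{C_r}$, and the coordinator transmits all $m$ of these measurements, at a cost of at least one word each. Let $n_1$ be the least number of samples with which such an algorithm with one client $(\epsilon,\delta)$-learns $\mathcal C$. An algorithm with $K$ clients achieves a $1/K$ reduction with constant $A$ if it $(\epsilon,\delta)$-learns $\mathcal C$ with $n\le An_1/K$.*

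The benchmark is the number of samples that one learner actually needs. The upper bound $mB$ would not serve for every problem: with a constant loss, for example, no client has to reply.

**Lemma 1.** *Every compatible subclass has at most $|\mathcal Y|^d$ members.*

**Theorem 3.** *A partition-based algorithm that achieves a $1/K$ reduction with constant $A$ uses at least $|\mathcal C|/|\mathcal Y|^d$ downlink words and at least $K/A$ uplink words. Its communication cost is therefore $\Omega(|\mathcal C|+K)$.*

The downlink term comes from the requirement to transmit the measurements, so it is specific to this framework. It does not depend on the benchmark, and it already gives the whole bound when $K=O(|\mathcal C|)$.

**Design of `DQERM-RR`.** In Algorithm 2 of [9], the coordinator sends $\mathcal L^{C_r}$ only to client $((r-1)\bmod K)+1$. A client receives at most $\lceil m/K\rceil$ subclasses and spends $N=\lfloor n/\lceil m/K\rceil\rfloor$ samples on each. Every client with a subclass uploads its smallest score and the corresponding index. The coordinator selects the smallest report. (In [9] all scores carry a common positive factor, which does not affect the output.)

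**Sample Complexity and Communication Overhead of `DQERM-RR`.** A second substitution into Theorem 1 recovers Theorems 4 and 5 of [9].

**Theorem 4.** *`DQERM-RR` $(\epsilon,\delta)$-learns $\mathcal C$ whenever $n\ge\frac{8}{\epsilon^2}\lceil\frac mK\rceil\log\frac{2|\mathcal C|}{\delta}$. It uses $O(|\mathcal C|)$ downlink words and $O(K)$ uplink words.*

**Removing the Ceiling.** When $K>m$, round-robin allocation leaves $K-m$ clients idle. To use them, number the samples client by client and give $C_r$ the $r$-th block of $N=\lfloor Kn/m\rfloor$ consecutive samples. A client receives the joint measurements of the blocks it meets and uploads its contributions to their scores. The coordinator adds and minimizes.

**Theorem 5.** *For every $K$, the block allocation $(\epsilon,\delta)$-learns $\mathcal C$ whenever $n\ge\frac{8m}{K\epsilon^2}\log\frac{2|\mathcal C|}{\delta}$. It uses $O(|\mathcal C|+|\mathcal Y|^dK)$ words, which is $O(|\mathcal C|+K)$ for fixed $d$ and $\mathcal Y$.*

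## 5 Conclusion

The sample guarantees of both algorithms of [9] depend only on each subclass receiving its own $N$ samples. A paired comparison with a best predictor turns this fact directly into a learning guarantee. The location of the samples affects only the communication cost, and placing them in consecutive blocks gives the factor $m/K$ with $O(|\mathcal C|+K)$ words for any number of clients.

## References

1. Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Transactions on Information Theory **48**(3), 569–579 (2002)
2. Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics **23**(4), 493–507 (1952)
3. Heidari, M., Padakandla, A., Szpankowski, W.: A theoretical framework for learning from quantum data. In: ISIT 2021, pp. 1469–1474. arXiv:2107.06406
4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**(301), 13–30 (1963)
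5. Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T.: The sample average approximation method for stochastic discrete optimization. SIAM Journal on Optimization **12**(2), 479–502 (2002)
6. McNaughton, R.: Scheduling with deadlines and loss functions. Management Science **6**(1), 1–12 (1959)
7. Mehta, N.A., Williamson, R.C.: From stochastic mixability to fast rates. In: NIPS 2014. arXiv:1406.3781
8. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)
9. Tao, Y., Yang, Y., Chen, S., Li, H., Zhang, C., Dressler, F.: Distributed PAC learning from quantum data with efficient communication. In: WASA 2026. Springer (2026)

## Appendix A: Proof of the Main Result

**Proof of Theorem 1.** For each $j$, the operators $L^j_z$ are positive semidefinite and sum to $I$. Within a subclass they commute, so their products in (1) are positive semidefinite. Summing $L^{C_r}_{\mathbf z}$ over all coordinates other than $z_j$ leaves $L^j_{z_j}$. Hence $\mathcal L^{C_r}$ is a POVM, and the Born rule gives
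$$\mathbb E Z_{j,t}=\sum_z z\operatorname{tr}(L^j_z\rho_{XY})=L_{\mathcal D}(\mathcal M_j).$$

Let $i$ minimize the risk, let $j$ be bad, and put $W_t=Z_{i,t}-Z_{j,t}$. Then $|W_t|\le1$ and $\mathbb EW_t<-\epsilon$. The variables $W_1,\dots,W_N$ are independent, because different values of $t$ involve disjoint sets of independent samples, measured separately.

If $\hat\jmath=j$, then $\sum_tW_t=S_i-S_j\ge0$, so $\prod_te^{\epsilon W_t/2}\ge1$. Also $e^u\le1+u+u^2$ for $|u|\le1$, since $\sum_{k\ge2}1/k!<1$. Therefore
$$\Pr(\hat\jmath=j)\ \le\ \prod_{t=1}^N\mathbb E\,e^{\epsilon W_t/2}\ \le\ \Big(1-\frac{\epsilon^2}{2}+\frac{\epsilon^2}{4}\Big)^N\ \le\ e^{-N\epsilon^2/4}.\tag{2}$$
Summing over bad $j$ proves the first claim. Since $B>1$, any $N\ge\lfloor B\rfloor$ is at least $B/2$, and then $|\mathcal C|e^{-N\epsilon^2/4}\le\delta/2$. ∎

**Proof of Theorem 2.** The algorithm is $N$-balanced QERM with $N=\lfloor Kn/m\rfloor\ge\lfloor B\rfloor$, so Theorem 1 applies. The broadcast costs $\sum_rO(|C_r|)=O(|\mathcal C|)$ words, and each client uploads $|\mathcal C|$ numbers. ∎

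**Proof of Theorem 4.** The least of the clients' minima is the minimum over $\mathcal C$. The algorithm is thus $N$-balanced QERM with $N=\lfloor n/\lceil m/K\rceil\rfloor\ge\lfloor B\rfloor$, so Theorem 1 applies. Each joint measurement is sent once, and each client uploads at most two numbers. ∎

**Remark.** The constant $8$ can be lowered to $4$ with the chord bound that Hoeffding uses in [4]. Put $\beta=\sqrt{(1+\epsilon)/(1-\epsilon)}$. Then $\sqrt{1-\epsilon^2}\,\beta^w\le1+\epsilon w$ on $[-1,1]$, because the left side is convex and equality holds at $w=\pm1$. Thus $\mathbb E\beta^{W_t}\le\sqrt{1-\epsilon^2}$, and using $\beta$ in place of $e^{\epsilon/2}$ in (2) gives $\Pr(\hat\jmath=j)\le e^{-N\epsilon^2/2}$.

## Appendix B: Proofs of the Lower Bound and the Extension

**Proof of Lemma 1.** The commuting projections of a subclass have a common orthonormal eigenbasis. For a given predictor, their eigenvalues on a basis vector lie in $\{0,1\}$ and sum to $1$, so they select exactly one label. The predictor is determined by the resulting map from the $d$ basis vectors to $\mathcal Y$. ∎

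**Proof of Theorem 3.** The downlink carries at least $m$ words, and $m\ge|\mathcal C|/|\mathcal Y|^d$ by Lemma 1.

Suppose that the uplink never carries more than $w$ words. Then at most $w$ clients reply in any run. A single client with $wn$ samples can simulate the whole protocol as follows. It stores the messages addressed to each simulated client. When that client is first called on to reply, it assigns the client $n$ fresh samples and runs its program on the stored messages. Before this moment, the client's samples have had no effect on the transcript and are independent of all other samples. The simulation therefore has the same output distribution as the protocol. It is also partition-based, so $wn\ge n_1\ge Kn/A$. Hence $w\ge K/A$. ∎

**Proof of Theorem 5.** Theorem 1 applies with $N=\lfloor Kn/m\rfloor\ge\lfloor B\rfloor$. Suppose that block $r$ meets $k_r$ clients. Each of the $K-1$ boundaries between clients lies inside at most one block, so $\sum_r(k_r-1)\le K-1$. A client that meets block $r$ exchanges $O(|C_r|)$ words for it. By Lemma 1,
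$$\sum_rk_r|C_r|=|\mathcal C|+\sum_r(k_r-1)|C_r|\le|\mathcal C|+(K-1)|\mathcal Y|^d,$$
which gives the stated cost. ∎
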